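# Benders' decomposition without a binary first stage: An exact lifting for bounded two-stage stochastic mixed-integer programs with rational data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Fraticelli showed that a two-stage stochastic program with mixed 0–1 recourse can be solved finitely by Benders' method with reusable lift-and-project cuts, provided that the first-stage variables are binary. We remove this proviso for problems having bounded variables and rational second-stage data, scaled to be integer. Suppose that the first-stage vector lies in $[0,1]^n$, that each scenario has $m$ continuous recourse variables, and that $\Delta\ge 2$ bounds the second-stage coefficients of these two groups of variables. We construct a polynomial-size system that adjoins
$$N=O\big(n^2[(m+1)\log((m+1)\Delta)+\log^2(n+1)]\big)$$
binary variables to the first stage. After minimization over the added variables, a scenario-wise convex hull representation reproduces all the recourse functions exactly at every real first-stage point. The number $N$ does not depend on the numbers of scenarios, constraints or binary recourse variables. Benders' method then terminates exactly after at most $2^N+1$ master problems, using only linear cuts and solving only linear programs in the second stage. For $m\ge2$ and $\Delta$ sufficiently large in terms of $m$ and $n$, we prove that $N$ is within an absolute constant factor of the number of integer variables needed, in the worst case, by any mixed-integer convex representation of the expected recourse function.

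**Key words:** Stochastic programming; Mixed-integer recourse; Benders' decomposition; Reformulation-Linearization Technique (RLT); Lift-and-project cuts; Lattice basis reduction

## 1. Introduction

The decomposition method of Benders (1962) replaces the second stage of an optimization problem by linear inequalities in the first-stage variables. It is well suited to two-stage stochastic programs, whose second stage splits into one subproblem per scenario once the first-stage decision $x$ is known. The method relies on the convexity of the recourse functions. When some recourse variables are integer, these functions are generally nonconvex and discontinuous.

Sherali and Fraticelli (2002) restored convexity for binary $x$. They convexify each scenario jointly in $x$ and the recourse variables. Fixing a binary $x$ selects a face of this convex hull, so nothing is lost. They then generate the hull as needed through RLT or lift-and-project cuts that remain valid for every $x$, and they prove finite convergence. A binary first stage plays a similar role in the methods of Laporte and Louveaux (1993), Sen and Higle (2005), and Gade et al. (2014). If $x$ is continuous, the face property fails, and scenario-wise convexification can give the wrong optimal value.

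Several approaches deal with more general first stages. Sherali and Zhu (2006) apply the convexification on boxes within a spatial branch-and-bound scheme, and Qi and Sen (2017) combine first-stage branching with multi-term disjunctions. Ralphs and Hassanzadeh (2014) and Deng and Xie (2024) use nonconvex cuts, which bring new integer variables into the master problem as the iterations proceed; see also Bansal and Küçükyavuz (2026). The scaled cuts of van der Laan and Romeijnders (2024) are linear, and recover the convex envelope of the expected recourse function in the limit. Zhang and Jiang (2026) obtain convergent bounds from dual decomposition with nonlinear regularizers.

Two lines of work are closest to ours in that they reformulate the problem in advance. Zou et al. (2019) replace continuous variables by binary expansions. Under complete continuous recourse, this gives an approximation whose size grows with the required accuracy. Eisenbrand and Rothvoss (2025) give an exact parametric description of the integer hull for integer right-hand sides within a residue class, and Ligthart (2026) proves a related periodic convexity property. These exact results concern integer first-stage decisions.

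We give an exact reformulation in which $x$ stays continuous. For two-stage problems with bounded variables and integer second-stage data, we prove the following, with $N$ as in the abstract.

1. An explicit polytope with $N$ designated binary variables makes scenario-wise convexification exact at every real $x$ (Proposition 4). The polytope depends only on $n$, $m$ and $\Delta$, and has size polynomial in $n$, $m$ and $\log\Delta$.
2. Benders' method with reusable lift-and-project cuts solves the problem exactly with at most $2^N+1$ master problems, all in the same variables (Proposition 6). Complete recourse is not needed.
3. If $m\ge2$ and $\Delta\ge\max\{m+1,(n+1)^{2+\ln(n+1)}\}$, then $N=O(n^2m\log\Delta)$, and some instances require $\Omega(n^2m\log\Delta)$ integer variables in every mixed-integer convex representation (Proposition 7).

To our knowledge, these results are new. The first two extend Propositions 1–5 of Sherali and Fraticelli to continuous and mixed-integer first stages, at the price of assuming rational data.

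The construction draws on several known ideas. The partition of the first-stage space into cells on which the recourse functions are simple appears in Schultz et al. (1998) and Ahmed et al. (2004). Vielma and Nemhauser (2011) select a cell with logarithmically many binary variables, but their formulations grow with the number of cells, which here is exponential. We instead encode a cell by a short lattice basis. This is a dual counterpart of the sign-preserving decomposition of Frank and Tardos (1987). We find the basis by reducing a lattice with an increasing weight on one linear form, as in Lenstra et al. (1982) and the integer relation methods of Håstad et al. (1989). The lower bound uses the midpoint argument of Lubin et al. (2022).

Section 2 develops the convex hull representation. Section 3 generates it sequentially within Benders' method. Section 4 proves the lower bound, and Section 5 concludes the paper.

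## 2. A convex hull representation for continuous first-stage variables

Consider the problem

$$\mathbf P:\quad \text{Minimize}\ \ cx+\sum_{s=1}^S\rho_sQ_s(x)\quad\text{subject to}\quad x\in X, \tag{1}$$

where $\rho_s>0$ and

$$Q_s(x)=\min\{d^sy+g^s\eta:\ A^sx+D^sy+E^s\eta\ge b^s,\ y\in\mathbb R^m,\ \eta\in\{0,1\}^p\}. \tag{2}$$

We set $Q_s(x)=+\infty$ when (2) is infeasible. The following assumptions hold throughout.

**(A1)** $X$ is a compact subset of $[0,1]^n$, where $n\ge1$. It may include discrete restrictions.

**(A2)** The data in (2) are integer, and $D^sy\ge0$ implies $y=0$. Thus the recourse variables are bounded.

Let the integer $\Delta\ge2$ bound the absolute values of the entries of all the $A^s$, $D^s$ and $d^s$. No bound is placed on $E^s$, $g^s$ or $b^s$. Remark 2 treats other bounded ranges and general integer recourse.

EXAMPLE 1. Take $X=[0,1]$, $c=0$, and two equally likely scenarios with

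$$Q_1(x)=\min\{y:\ y\ge3x-3+2\eta,\ -\eta\le y\le2,\ \eta\in\{0,1\}\}=\min\{0,3x-1\},$$
$$Q_2(x)=\min\{y:\ y\ge1-3x,\ 0\le y\le1\}=\max\{0,1-3x\}.$$

The objective function is identically zero. Scenario-wise convexification replaces $Q_1$ by its chord $x-1$, and gives the value $-1/3$ at $x=1/3$. A gap remains on every interval that has $1/3$ in its interior. Hence convexifying over dyadic subintervals is not exact, however fine they are.

### 2.1. LOCAL STRUCTURE OF THE RECOURSE FUNCTIONS

Define

$$\nu=n+1,\qquad H=2n\big((m+1)\Delta\big)^{2m+1},\qquad \Lambda=\{a\in\mathbb Z^\nu:\|a\|_\infty\le H\}. \tag{3}$$

For $x,\tilde x\in[0,1]^n$, put $z=(x,1)$ and $\tilde z=(\tilde x,1)$. We write $x\preceq\tilde x$ if

$$a\tilde z\ge0\ \Longrightarrow\ az\ge0\qquad\text{for all }a\in\Lambda .$$

We write $x\sim\tilde x$ if $az$ and $a\tilde z$ have the same sign (positive, negative or zero) for all $a\in\Lambda$. In that case, both $x\preceq\tilde x$ and $\tilde x\preceq x$ hold.

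Fix a scenario and omit its index. Let $f_\eta(x)$ be the value of (2) when $\eta$ is fixed, and let $J(x)$ be the set of binary $\eta$ for which this linear program is feasible. By (A2) and duality, for $\eta\in J(x)$, the value $f_\eta(x)$ is the maximum of

$$\ell_{\eta,\pi}(x)=g\eta+\pi(b-Ax-E\eta) \tag{4}$$

over the vertices $\pi$ of $\{\pi\ge0:\pi D=d\}$.

PROPOSITION 1. *If $x\preceq\tilde x$, then $J(\tilde x)\subseteq J(x)$. Suppose further that $\eta^*$ is optimal in (2) at $\tilde x$, that $\pi^*$ is an optimal dual vertex for $f_{\eta^*}(\tilde x)$, and that $\ell=\ell_{\eta^*,\pi^*}$. Then*

$$\ell(x)=f_{\eta^*}(x)=\min_{\eta\in J(\tilde x)}f_\eta(x). \tag{5}$$

*Proof.* Call an affine function of $x$ *short* if all its coefficients are integer and those of $x$ are at most $H/n$ in absolute value. If its constant term is at most $H$ in absolute value, it equals $az$ for some $a\in\Lambda$. Otherwise, it has the same strict sign throughout $[0,1]^n$. In either case, a short function that is nonnegative at $\tilde x$ is nonnegative at $x$.

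Put $\delta=((m+1)\Delta)^m$. By Cramer's rule, each extreme ray of the cone $\{(\pi,\pi_0)\ge0:\pi D=\pi_0d\}$ has an integer generator with at most $m+1$ nonzero entries, each at most $\delta$.

By Farkas' lemma, $\eta\in J(x)$ if and only if $\pi(Ax+E\eta-b)\ge0$ for all generators with $\pi_0=0$. These functions are short, so $J(\tilde x)\subseteq J(x)$.

The dual vertices are the vectors $\pi/\pi_0$ given by generators with $\pi_0>0$. Take two functions of the form (4), possibly for different $\eta$, and multiply their difference by the two denominators. The result has integer coefficients, and those of $x$ are bounded by $2(m+1)\Delta\delta^2=H/n$. It is therefore short. Thus every weak inequality between two functions (4) that holds at $\tilde x$ also holds at $x$.

Consequently, for each $\eta\in J(\tilde x)$, a dual vertex that is optimal at $\tilde x$ remains optimal at $x$. Among the resulting affine functions, $\ell$ is smallest at $\tilde x$, and hence at $x$. This proves (5). □

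### 2.2. A SHORT LATTICE BASIS FOR EACH FIRST-STAGE DECISION

We next show that the signs of all the numbers $az$, $a\in\Lambda$, can be certified by a single integer matrix with small entries. Let

$$\kappa=\nu^{\,1+(\ln\nu)/2},$$

and let $\|\cdot\|$ denote the Euclidean norm.

PROPOSITION 2. *For every $x\in[0,1]^n$, there exist an integer $\nu\times\nu$ matrix $B$ with $\det B=\pm1$ and rows satisfying $\|B_k\|\le6\nu\kappa H$, and an index $r\in\{0,\dots,\nu-1\}$, such that:*

*(a) $B_kz=0$ for $k\le r$;*

*(b) for each $k>r$, there is a vector $v^k\in\mathbb R^\nu$ with $\|v^k\|\le3\sqrt\nu$ and*

$$B_iv^k=0\quad(i<k),\qquad B_kv^k>H\|z-v^k\|_1. \tag{6}$$

*Proof.* We use Korkine–Zolotareff (KZ) bases with respect to various inner products. In a KZ basis, each Gram–Schmidt vector is a shortest nonzero vector in the projection of the lattice orthogonal to the preceding basis vectors. Every lattice has such a basis. For rank $k\le\nu$, its Gram–Schmidt lengths $\beta_1,\dots,\beta_k$ have two standard properties (Schnorr, 1987; Lagarias et al., 1990), whose proofs we recall.

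First, $\max_i\beta_i$ is no larger than the maximum Gram–Schmidt length of any other basis of the lattice. Indeed, let $V$ be the span of the first $i-1$ KZ vectors, and take the first vector of the other basis that lies outside $V$. Its distance from $V$ is at least $\beta_i$, and at most its own Gram–Schmidt length.

Second, $\beta_i\le\kappa\beta_k$ for all $i$. To see this, put $\gamma_j=\ln(\beta_{k-j+1}/\beta_k)$, and let $\mu_j$ be the mean of $\gamma_1,\dots,\gamma_j$. Minkowski's theorem for the projected lattice of rank $j$ gives $\gamma_j-\mu_j\le\frac12\ln\nu$. Since $\mu_1=0$ and $\mu_j-\mu_{j-1}=(\gamma_j-\mu_j)/(j-1)$, we obtain $\gamma_j\le\frac12(2+\ln\nu)\ln\nu=\ln\kappa$.

Now put $G=\sqrt\nu H$ and $\|a\|_t^2=\|a\|^2+t^2(az)^2$. Start with $B=I$, $k=\nu$ and $t=1/\sqrt\nu$. Repeat the following two operations as long as some of $B_1z,\dots,B_kz$ is nonzero.

1. Replace $B_1,\dots,B_k$ by a KZ basis, under $\|\cdot\|_t$, of the lattice they generate.
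2. If $\beta_k\ge3G$, *freeze* row $k$ and decrease $k$ by one. Otherwise, double $t$.

The Gram–Schmidt lengths of the unfrozen rows under $\|\cdot\|_t$ never exceed $6\kappa G$. This holds initially, and the first property shows that operation 1 preserves it. Before a doubling, the second property bounds all these lengths by $3\kappa G$, and doubling $t$ at most doubles them.

While $k$ stays fixed, the lattice does not change and is not orthogonal to $z$. Its determinant under $\|\cdot\|_t$ therefore tends to infinity with $t$. By the bound just proved, only finitely many doublings can occur for each $k$. The process thus stops with some $k=r$, and (a) holds. Since $z\ne0$, we have $r<\nu$.

Let $V_k$ be the span of the first $k$ final rows, and let $B_k^*$ be the Euclidean Gram–Schmidt vectors. After row $k$ is frozen, neither that row nor the span of its predecessors changes. Hence $\|B_k^*\|\le6\kappa G$ for all $k$. Also, for each $k>r$, there is a $t$ such that

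$$\|B_k^*+h\|_t\ge3G\qquad\text{for all }h\in V_{k-1}. \tag{7}$$

Subtract integer multiples of earlier rows so that all Euclidean Gram–Schmidt coefficients are at most $1/2$ in absolute value. This preserves (a), the $V_k$ and the $B_k^*$, and gives $\|B_k\|\le6\sqrt\nu\kappa G=6\nu\kappa H$. Change the signs of rows so that $B_k^*z\ge0$.

Fix $k>r$, and let $z'$ be the orthogonal projection of $z$ onto $V_{k-1}$. If $B_k^*z>G\|z'\|$, take $v^k=z-z'$. This vector is orthogonal to $V_{k-1}$, and $B_kv^k=B_k^*z>H\|z'\|_1$.

Otherwise, put $h=-(B_k^*z)z'/\|z'\|^2$, with $h=0$ if $z'=0$. Then $\|h\|\le G$ and $(B_k^*+h)z=0$, so (7) implies $\|B_k^*\|\ge2G$. Take

$$v^k=z-z'+2\sqrt\nu\,B_k^*/\|B_k^*\|.$$

This vector is orthogonal to $V_{k-1}$, and

$$B_kv^k\ge4\sqrt\nu\,G>3\sqrt\nu\,G\ge G\|z-v^k\|\ge H\|z-v^k\|_1.$$

In both cases $\|v^k\|\le3\sqrt\nu$, because $\|z\|\le\sqrt\nu$. □

The reduction process serves only to prove existence. In the algorithm, $B$ is a variable of the master problem.

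### 2.3. THE LIFTED FIRST-STAGE POLYTOPE

Let $K$ be the least integer with $2^K>6\nu\kappa H$, and put $\Gamma=2^K$ and $R=(2\nu^2\Gamma)^\nu$. Introduce a binary vector $u$ with components $u_{ijl}$, for $1\le i,j\le\nu$ and $0\le l\le K$, and $\sigma_0,\sigma_1,\dots,\sigma_\nu$. Its length is

$$N=\nu^2(K+1)+\nu+1=O\big(n^2[(m+1)\log((m+1)\Delta)+\log^2(n+1)]\big). \tag{8}$$

Write $B_{ij}=-\Gamma+\sum_l2^lu_{ijl}$. The continuous variables are $x,\tilde x\in[0,1]^n$, a scalar $\tau\in[0,1]$, and vectors $v^k$ and $\nu\times\nu$ matrices $M_k$, for $k=1,\dots,\nu$, with entries in $[-R,R]$. Consider the system

$$M_1=I,\qquad M_{k+1}=BM_k-\tfrac1k\operatorname{tr}(BM_k)I\quad(k<\nu),\qquad \operatorname{tr}(BM_\nu)=\nu(2\sigma_0-1), \tag{9a}$$

$$B_iv^k=0\quad(i<k),\qquad B_kv^k\ge H\|z-v^k\|_1\qquad(k=1,\dots,\nu), \tag{9b}$$

$$\sigma_1\le\dots\le\sigma_\nu,\qquad |B_kz|\le\nu\Gamma\sigma_k,\qquad B_k\tilde z=R^k\sigma_k\tau\qquad(k=1,\dots,\nu). \tag{9c}$$

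The recursion in (9a) is that of Faddeev and LeVerrier, and it gives $\operatorname{tr}(BM_\nu)=(-1)^{\nu-1}\nu\det B$. Each step multiplies the largest absolute entry by at most $2\nu^2\Gamma$, so the bounds on $M_k$ are redundant. Thus (9a) can be satisfied precisely when $\det B=\pm1$.

Every product in (9) is that of a binary variable and a bounded continuous variable. Replace it by a new variable and the four RLT bound-factor inequalities, which are exact for binary $u$. Express the norms with bounded auxiliary variables, and relax $u$ to $[0,1]^N$.

This defines a polytope $\Omega$. We write its points as $\omega=(u,x,\tilde x,w)$, where $w$ collects the remaining variables. It has $O(\nu^2N)$ variables and constraints, with coefficients of $O(N)$ bits. Call a binary $u$ *admissible* if it occurs in some point of $\Omega$.

PROPOSITION 3.

*(a) All points of $\Omega$ having the same binary $u$ share the same component $\tilde x$, denoted by $\tilde x(u)$, and they satisfy $x\preceq\tilde x(u)$.*

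*(b) Every $x\in[0,1]^n$ belongs to a point of $\Omega$ with $u$ binary and $x\sim\tilde x(u)$.*

*Proof.* Suppose that $B$ is integer with $\det B=\pm1$ and entries bounded by $\Gamma$, and that the binary values $\sigma_1,\dots,\sigma_\nu$ are nondecreasing. Define the integer vector $z^\circ$ by $B_kz^\circ=R^k\sigma_k$ for all $k$.

Write a nonzero $a\in\Lambda$ as $a=\sum_{i\le k}\lambda_iB_i$ with $\lambda_k\neq0$. The $\lambda_i$ are integers, and Cramer's rule gives $|\lambda_i|\le(\nu\Gamma)^\nu\le R-1$. Since $az^\circ=\sum_{i\le k}\lambda_i\sigma_iR^i$, we have

$$az^\circ=0\ \text{ if }\sigma_k=0,\qquad \operatorname{sign}(az^\circ)=\operatorname{sign}(\lambda_k)\ \text{ if }\sigma_k=1. \tag{10}$$

Moreover, if $\lambda_k\ge1$ and $v^k$ satisfies (9b), then

$$az=\lambda_kB_kv^k+a(z-v^k)\ge B_kv^k-H\|z-v^k\|_1\ge0. \tag{11}$$

To prove (a), take a point of $\Omega$ with $u$ binary. By (9a), the preceding discussion applies. By (9c), $\tilde z=\tau z^\circ$. The last coordinate of $\tilde z$ equals one, so $\tau>0$ and $\tilde z=z^\circ/z^\circ_\nu$, which depends only on $u$.

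Let $a\in\Lambda$ be nonzero with $a\tilde z\ge0$, and let $k$ be as above. If $\sigma_k=0$, then $B_iz=0$ for all $i\le k$, and so $az=0$. If $\sigma_k=1$, then (10) gives $\lambda_k\ge1$, and (11) gives $az\ge0$. Hence $x\preceq\tilde x$.

To prove (b), take $B$, $r$ and the vectors $v^k$, $k>r$, from Proposition 2. For $k\le r$, put $v^k=z$ and $\sigma_k=0$. For $k>r$, put $\sigma_k=1$. Choose $\sigma_0$ and the $M_k$ to satisfy (9a). Then (9b) and the first two conditions of (9c) hold.

For a nonzero $a\in\Lambda$ whose index $k$ is at most $r$, both $az$ and $az^\circ$ vanish. If $k>r$, the last inequality in (11) is strict by (6). Applying (10) and (11) to $a$ or to $-a$ shows that both $az$ and $az^\circ$ have the sign of $\lambda_k$. Thus $z$ and $z^\circ$ give the same signs on $\Lambda$.

Applying this to the forms $1$, $x_i$ and $1-x_i$ yields $z^\circ_\nu\ge1$ and $0\le z_i^\circ\le z^\circ_\nu$. We may therefore complete the solution with $\tau=1/z_\nu^\circ$ and $\tilde z=\tau z^\circ$. □

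EXAMPLE 2. For illustration, take $n=1$ and $H=3$, so that $\Lambda$ contains the form $3x-1$ of Example 1. Let $B_1=(3,-1)$, $B_2=(1,0)$ and $\sigma_1=\sigma_2=1$. For $k=1$, (9b) is solvable exactly when $3x-1\ge0$. For $k=2$, it requires $v^2=(\xi,3\xi)$ with $\xi\ge3|x-\xi|+3|1-3\xi|$. Together these conditions describe the interval $[1/3,4/9]$, on which both recourse functions are affine. The point $\tilde x=R/(3R-1)$ lies in its interior. Changing $\sigma_1$ to zero gives $x=\tilde x=1/3$.

### 2.4. THE EQUIVALENT PROBLEM WITH LINEAR RECOURSE

We require the same binary recourse decision to be feasible at both $x$ and $\tilde x$. Let $Y_s$ be the polytope of all $(\omega,y,\tilde y,\eta)$ satisfying

$$\omega\in\Omega,\quad \eta\in[0,1]^p,\quad A^sx+D^sy+E^s\eta\ge b^s,\quad A^s\tilde x+D^s\tilde y+E^s\eta\ge b^s. \tag{12}$$

The second copy excludes values of $\eta$ that are feasible only on the boundary of a cell. Define

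$$Z_s=\operatorname{conv}\{(\omega,y,\tilde y,\eta)\in Y_s:\eta\text{ binary}\},$$
$$\hat Q_s(\omega)=\min\{d^sy+g^s\eta:(\omega,y,\tilde y,\eta)\in Z_s\}. \tag{13}$$

As in Sherali and Fraticelli (2002), the hull is taken for one scenario at a time, and binariness is enforced only on the recourse variables. The level-$p$ RLT gives an explicit linear description of $Z_s$ whose size is $2^p$ times a polynomial in the size of (12) (Sherali and Adams, 1994). Hence $\hat Q_s$ is a linear recourse function. Consider

$$\mathbf P':\quad\text{Minimize}\ \ cx+\sum_s\rho_s\hat Q_s(\omega)\quad\text{subject to}\quad x\in X,\ \ \omega\in\Omega,\ \ u\text{ binary}. \tag{14}$$

PROPOSITION 4. *Under (A1) and (A2), the following statements hold.*

*(a) Let $\bar u$ be admissible, and consider any $\omega\in\Omega$ with $u=\bar u$. If scenario $s$ is infeasible at $\tilde x(\bar u)$, then $\hat Q_s(\omega)=+\infty$. Otherwise,*
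$$\hat Q_s(\omega)=\ell(x)\ge Q_s(x),$$
*where $\ell$ is the affine function given by Proposition 1 for scenario $s$ at $\tilde x(\bar u)$.*

*(b) For every $x\in[0,1]^n$, there is a point $\omega\in\Omega$ with this component $x$ and with $u$ binary such that*
$$\hat Q_s(\omega)=Q_s(x)\qquad\text{for all }s\text{ simultaneously}.$$

*In particular, P and P′ have the same optimal value and the same optimal first-stage decisions $x$.*

*Proof.* The equations $u=\bar u$ define a face of $Z_s$. Every point of this face is therefore a convex combination of points of $Y_s$ having $u=\bar u$ and $\eta$ binary. By Proposition 3(a), each of the latter has $\tilde x=\tilde x(\bar u)$ and $x\preceq\tilde x$. By (12), it also has $\eta\in J(\tilde x)$. If $J(\tilde x)$ is empty, then so is the face.

Otherwise, (5) shows that each of these points satisfies

$$d^sy+g^s\eta\ge f_\eta(x)\ge\ell(x).$$

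The function $\ell$ is affine and is the same for all of them. Thus $d^sy+g^s\eta\ge\ell(x)$ holds on the entire face. For a given $\omega$, equality is attained by $\eta^*$, an optimal $y$ at $x$, and any feasible $\tilde y$ at $\tilde x$. Since $\ell(x)=f_{\eta^*}(x)\ge Q_s(x)$, this proves (a).

For (b), choose $\omega$ as in Proposition 3(b). This choice does not depend on $s$. Proposition 1, applied in both directions, gives $J(x)=J(\tilde x)$ in every scenario. If this set is empty, both values are $+\infty$. Otherwise, (5) gives $\ell(x)=Q_s(x)$. The last assertion follows from (a) and (b). □

REMARK 1. The deterministic equivalent of P has $Sp$ binary recourse variables. Problem P′ replaces all of them by the $N$ variables $u$. For fixed $p$, its explicit recourse formulation has polynomial size.

REMARK 2. The independence of $H$ from $E^s$, $g^s$, $b^s$ and $p$ has two consequences. First, bounded general integer recourse variables can be written in binary without changing $N$. Second, suppose that $x\in[0,U]^n$ for a positive integer $U$. Write $x=x'+x''$, with $x'$ integer and $x''\in[0,1]^n$. Apply the construction to $x''$, include $A^sx'$ in both copies in (12), and append the $n\lceil\log_2U\rceil$ binary digits of $x'$ to $u$. Fixing these digits only changes the integer vectors $b^s$, so the same proofs apply.

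## 3. Benders' partitioning with sequentially generated cuts

We now solve P′ without constructing the sets $Z_s$. For each scenario, we maintain a polytope $\bar Y_s$ with $Z_s\subseteq\bar Y_s\subseteq Y_s$, consisting of (12) and the cuts generated so far. A subproblem fixes $u$ and leaves the rest of $\omega$ free.

The following result is due to Jeroslow (1980) and Balas et al. (1993), and its parametric form is Proposition 5 of Sherali and Fraticelli (2002). We recall the argument in order to cover infeasible subproblems.

PROPOSITION 5. *Given a binary $\bar u$ and an affine objective, finitely many lift-and-project cuts valid for $Z_s$ can be added to $\bar Y_s$ so that the linear program over $\bar Y_s\cap\{u=\bar u\}$ is either infeasible or has an optimum with $\eta$ binary.*

*Proof.* Each new cut receives a label in $\{1,\dots,p\}$. Let $Y^j$ be the initial polytope together with the new cuts of label at most $j$. Compute an optimal vertex $q$ of $Y^p\cap\{u=\bar u\}$. Stop if this set is empty or if $q$ has $\eta$ binary.

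Otherwise, let $j$ be the largest index for which $\eta_j$ is fractional, and put $T_j=\operatorname{conv}(Y^{j-1}\cap\{\eta_j\in\{0,1\}\})$. Let $\Phi$ be the set on which $u$ and $\eta_{j+1},\dots,\eta_p$ take their values at $q$. On $\Phi$, a cut of label $i>j$ is implied by $Y^{i-1}$. Hence $q$ is a vertex of the face $Y^j\cap\Phi=Y^p\cap\Phi$.

Since $T_j\subseteq Y^j$ and $\eta_j$ is fractional at $q$, it follows that $q\notin T_j$. Add, with label $j$, a violated inequality from a fixed finite description of $T_j$. Only finitely many cuts of label $j$ can be added while $Y^{j-1}$ is unchanged. Induction on $j$ proves termination. □

The algorithm is as follows. Let $L_s$ be a finite lower bound on $Q_s$ over $[0,1]^n$, and start with $\bar Y_s=Y_s$.

**Step 1.** Solve the relaxed master program

$$\begin{aligned}\text{Minimize}\quad&cx+\sum_s\rho_s\theta_s\\ \text{subject to}\quad&x\in X,\ \ \omega\in\Omega,\ \ u\text{ binary},\ \ \theta_s\ge L_s\ \ \forall s,\\&\text{the Benders' cuts generated so far}.\end{aligned} \tag{15}$$

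If it is infeasible, stop. Otherwise, let $(\bar\omega,\bar\theta)$ be optimal. If $\bar u$ occurred at an earlier iteration, stop and return $\bar x$. If not, perform Steps 2 and 3 for each scenario $s$, and then repeat Step 1.

**Step 2.** Apply Proposition 5 with the objective $d^s\tilde y+g^s\eta$. If the final linear program is infeasible, Farkas' lemma gives a vector $\psi$ such that

$$\psi(u-\bar u)\ge1 \tag{16}$$

on $\bar Y_s$. In this case, add (16) to the master program and skip Step 3. Otherwise, let $\eta^*$ be the binary solution obtained. Compute an optimal dual vertex $\pi^*$ for $f_{\eta^*}(\tilde x(\bar u))$, and form $\ell=\ell_{\eta^*,\pi^*}$.

**Step 3.** Apply Proposition 5 with the objective $d^sy+g^s\eta-\ell(x)$. Let $\psi$ be the optimal dual multiplier of the equations $u=\bar u$ in the final linear program. Add the Benders' cut

$$\theta_s\ge\ell(x)+\psi(u-\bar u). \tag{17}$$

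All lift-and-project cuts are valid for $Z_s$. They can be used again at a later iteration by substituting the new value of $u$. When $X$ is a mixed-integer linear set, (15) is a mixed-integer linear program.

PROPOSITION 6. *Under (A1) and (A2), the algorithm terminates after at most $2^N+1$ solutions of (15) and finitely many lift-and-project cuts. It returns an optimal solution of P, or stops with an infeasible master program, in which case P is infeasible.*

*Proof.* Consider Step 2 for an admissible $\bar u$, and put $\tilde x=\tilde x(\bar u)$. By Propositions 1 and 3(a), every $\eta\in J(\tilde x)$ is also feasible at every $x$ on the face $u=\bar u$. Hence Step 2 solves the original recourse problem (2) at $\tilde x$. It either detects infeasibility there or produces $\eta^*$ and $\ell$ as in Proposition 1.

In the latter case, Proposition 4(a) shows that the objective of Step 3 has minimum zero over $Z_s\cap\{u=\bar u\}$. By Proposition 5, the final linear program also has value zero. Linear programming duality gives

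$$d^sy+g^s\eta-\ell(x)\ge\psi(u-\bar u)\qquad\text{on }\bar Y_s\supseteq Z_s.$$

Thus all cuts (16) and (17) for scenario $s$ hold at $\theta_s=\hat Q_s(\omega)$ whenever this value is finite. By Proposition 4(b), every feasible $x$ for P extends to a feasible solution of (15) with the same objective value. So (15) is always a relaxation of P. If it is feasible, it has an optimum by (A1).

Suppose now that $\bar u$ is repeated. No cut (16) was generated on its first occurrence, since that cut would exclude $\bar u$. Hence (17) was generated for every scenario. Together with Proposition 4(a), these cuts give $\bar\theta_s\ge Q_s(\bar x)$ for all $s$. The objective value of $\bar x$ in P is therefore no greater than the value of the relaxation (15), and $\bar x$ is optimal.

There are at most $2^N$ values of $u$, and each iteration is finite by Proposition 5. This proves the stated bound. □

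REMARK 3. Because Proposition 4 is exact at every $x$, neither linearity of the first-stage cost nor rationality of an optimal solution is used. The same proof applies to any real-valued, lower semicontinuous objective $F(x,Q_1(x),\dots,Q_S(x))$ that is nondecreasing in the recourse values, minimized over those $x\in X$ at which all scenarios are feasible. One uses $F(x,\theta)$ in (15) and must solve that master program exactly. Examples include conditional value-at-risk and worst-case expectations over a set of scenario probabilities.

## 4. A lower bound on the number of integer variables

Let $\mathcal Q=\sum_s\rho_sQ_s$. A *mixed-integer convex representation* of $\mathcal Q$ with $N'$ integer variables is a convex set $\mathcal C$, of any finite dimension, such that

$$\mathcal Q(x)=\min\{\theta:(x,\theta,w,u)\in\mathcal C,\ u\in\mathbb Z^{N'}\}\qquad\text{for all }x\in[0,1]^n. \tag{18}$$

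Proposition 4 supplies a polyhedral representation with $N'=N$. The next bound holds even if $\mathcal C$ is tailored to the instance, couples the scenarios, and has arbitrary size.

PROPOSITION 7. *Let $m\ge2$ and $\Delta\ge n+1$. There is an instance satisfying (A1) and (A2), with $p=1$ and finite continuous recourse functions on $[0,1]^n$, for which every representation (18) has*

$$N'\ge\frac{n(n+1)}2\,\log_2\left\lfloor\frac{\Delta^{m-1}}n\right\rfloor. \tag{19}$$

*If $\Delta\ge\max\{m+1,\kappa^2\}$, then both this bound and the number $N$ in (8) are $\Theta(n^2m\log\Delta)$, with absolute constants.*

*Proof.* Put $T=\Delta^{m-1}$, and take one equally likely scenario for each $a\in\mathbb Z^\nu$ with $\|a\|_\infty\le T$. Write $a=\sum_{i=1}^{m-1}\Delta^{i-1}a^i$, with integer vectors satisfying $\|a^i\|_\infty\le\Delta$. With $y_0\equiv0$, the scenario minimizes $y_m$ subject to

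$$\Delta y_i=y_{i-1}+a^iz\quad(i=1,\dots,m-1),$$
$$y_m\ge y_{m-1}-\nu(1-\eta),\qquad-\nu\eta\le y_m\le\nu,\qquad\eta\in\{0,1\}.$$

All data are bounded by $\Delta$, and (A2) holds. The equations give $y_{m-1}=az/T\in[-\nu,\nu]$. Hence

$$Q_a(x)=\min\{0,az/T\}.$$

Each of these functions is concave. If some scenario vector $a$ gives strictly opposite signs at $x$ and $x'$, then $Q_a$ is strictly above its chord at their midpoint, and so

$$\mathcal Q\big(\tfrac12(x+x')\big)>\tfrac12\big(\mathcal Q(x)+\mathcal Q(x')\big). \tag{20}$$

Put $q=\lfloor T/n\rfloor$. We construct $q^{n(n+1)/2}$ points, any two of which are separated in this way, by choosing their coordinates successively.

Suppose that $x_1,\dots,x_{k-1}\in(0,1)$ have been chosen so that $1,x_1,\dots,x_{k-1}$ are linearly independent over $\mathbb Q$. For $j,\alpha_1,\dots,\alpha_{k-1}\in\{0,\dots,q-1\}$, consider the numbers

$$\frac1q\Big(j+\sum_{i<k}\alpha_ix_i-\Big\lfloor\sum_{i<k}\alpha_ix_i\Big\rfloor\Big). \tag{21}$$

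By linear independence, these are $q^k$ distinct numbers in $[0,1)$, one of which is zero. They divide $(0,1)$ into $q^k$ open intervals. Choose one value of $x_k$ in each interval, preserving linear independence. Continuing to $k=n$ produces $\prod_{k=1}^nq^k=q^{n(n+1)/2}$ points.

If two of these points first differ in coordinate $k$, then a number (21) lies strictly between their $k$th coordinates. Freeze the integer part in (21) at its value for their common first $k-1$ coordinates. Then $q$ times the difference between $x_k$ and (21) is an affine form with integer coefficients bounded by $nq\le T$. It belongs to a scenario and has strictly opposite signs at the two points.

For each constructed point, choose a minimizer in (18). If $2^{N'}<q^{n(n+1)/2}$, two of the chosen vectors $u$ agree modulo 2. The midpoint of the two minimizers then lies in $\mathcal C$ and has $u$ integer, which contradicts (20). This proves (19).

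Finally, suppose that $\Delta\ge\max\{m+1,\kappa^2\}$. Since $\kappa\ge\nu$, we have $T\ge n\nu$ and

$$q\ge T/\nu\ge\Delta^{m-3/2}\ge\Delta^{m/4}.$$

Thus the right-hand side of (19) is at least $n(n+1)m(\log_2\Delta)/8$. On the other hand, $H\le2n\Delta^{4m+2}$ and $2^K\le12\nu\kappa H$, so $K=O(m\log\Delta)$. By (8), $N=O(n^2m\log\Delta)$. □

## 5. Summary and conclusions

For two-stage problems with bounded variables and rational second-stage data, the first-stage variables need not be binary for the approach of Sherali and Fraticelli to be exact. Encoding one short lattice basis in the first stage places each decision on a face where scenario-wise convexification gives the true recourse values. The lifting has polynomial size and does not depend on the number of scenarios. It leads to a finitely convergent Benders' method with linear, reusable cuts, and its number of binary variables is optimal up to a constant factor in the parameter range of Proposition 7.

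The results are theoretical. The iteration bound is exponential, the polytope $\Omega$ has large coefficients, and we have made no computational tests. The lower bound uses exponentially many scenarios, so smaller instance-specific representations may exist when $S$ is moderate. We also leave open whether the term $n^2\log^2(n+1)$ in (8) can be reduced.
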